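# How Many Gradients Does an Online Ensemble Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ensembles for dynamic regret maintain copies of optimistic mirror descent (OMD) with about $\log T$ step sizes. Zhang et al. [2020] feed all copies one shared gradient. This preserves the regret bound, but the copies no longer follow the trajectories of OMD on the true losses. We ask how many gradients per iteration are needed to compete with the loss that OMD would actually suffer, for every step size $\eta$ at once. For $\eta\ge T^{-1/2}$, an excess loss of order $\eta T$ is unavoidable even with full information. We prove that deterministic learners need $\Theta(\log T)$ gradients per iteration to reach this rate. Over a wide range of parameters, we also determine up to constants the factor lost with $K$ gradients. In contrast, we design a randomized ensemble that reaches the optimal rate with one gradient per iteration and no logarithmic loss.

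## 1 INTRODUCTION

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal X$ at each iteration $t\in[T]$ and pays $f_t(x_t)$. Before deciding, it receives a hint $M_t$ about the coming gradient. Throughout, $\mathcal X$ is a closed convex subset of the Euclidean unit ball, the losses are convex and differentiable, and $\|\nabla f_t(x)\|,\|M_t\|\le1$. The sequence $(f_t,M_t)_{t\le T}$ is fixed in advance.

A standard algorithm for this problem is optimistic mirror descent [Chiang et al., 2012, Rakhlin and Sridharan, 2013]. With the Euclidean regularizer and step size $\eta$, it plays
$$u_t=\Pi(\widehat u_t-\eta M_t),\qquad \widehat u_{t+1}=\Pi(\widehat u_t-\eta g_t),\qquad g_t=\nabla f_t(u_t),\tag{1}$$
where $\Pi$ is the projection onto $\mathcal X$. We write $L_T(\eta)=\sum_tf_t(u_t)$ for its loss and $D_T(\eta)=\sum_t\|\nabla f_t(u_t)-M_t\|^2$ for its prediction error.

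The best step size depends on how the environment changes. Zhang et al. [2020] therefore combine $O(\log T)$ step sizes by a master algorithm, and obtain dynamic regret that adapts to prediction error, path-length and temporal variability. Because gradients are the expensive part, they give every base algorithm the gradient at the combined decision.

Their analysis shows that the ensemble matches the *regret bound* of the best step size. On a given sequence, however, OMD may do much better than its bound. Success in tracking OMD itself is measured by the *tuning regret*
$$\mathbf{Reg}_T(\eta)=\sum_{t=1}^Tf_t(x_t)-L_T(\eta).$$
For any comparator sequence, this is the learner's dynamic regret minus that of OMD. Is the saving from $\log T$ gradients to one still possible under this measure?

We let the learner, after playing $x_t$, query the value and gradient of $f_t$ at $K$ adaptively chosen points of $\mathcal X$. Our upper bounds allow any starting point $\widehat u_1$ in (1), and our lower bounds use $\widehat u_1=0$ and $M_t=0$. The target is the rate $O(\sqrt T+\eta T)$, whose second term cannot be improved for any $K$ (Theorem 3). The answer depends on randomness.

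- **Deterministic learners need $\Theta(\log T)$ queries.** With $K$ queries and step sizes spanning a ratio $\kappa$, the optimal rate worsens by a factor of about $\kappa^{1/K}$. Theorems 1 and 4 identify this factor up to constants.
- **Randomized learners need one query.** Theorem 2 attains the target in expectation with one gradient per iteration and no function values.

## 2 RELATED WORK

Two lines of research are closest to ours.

### 2.1 DYNAMIC REGRET

Zinkevich [2003] and Besbes et al. [2015] bound dynamic regret by path-length and by temporal variability, respectively. Jadbabaie et al. [2015] adapt to both and to the prediction error. Zhang et al. [2018] obtain $O(\sqrt{T(1+P_T)})$ regret against every comparator sequence of path-length $P_T$. Like van Erven and Koolen [2016], they use surrogate losses so that one gradient suffices. Zhao et al. [2025] also reduce the number of projections to one.

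The trajectory (1) has path-length at most $3\eta T$. The path-length bound thus gives tuning regret $O(\sqrt T+\sqrt\eta\,T)$ with one gradient. At $\eta=T^{-1/2}$ this is $T^{3/4}$, whereas our bound is $T^{1/2}$.

### 2.2 COMPETING WITH ALGORITHMS

Han et al. [2013] study regret against families of strategies, and name gradient descent indexed by its step size as a future direction. Koolen et al. [2014] compete with the empirically best learning rate of Hedge. In these works the learner observes the whole loss and can simulate every candidate. Here each simulation consumes gradients, and the number of gradients is the object of study.

**Table 1:** Tuning regret for $T^{-1/2}\le\eta\le1/2$. The second row concerns $\eta\le\kappa T^{-1/2}$, with $n$ defined in (3).

| learner | queries | tuning regret | reference |
|---|---|---|---|
| deterministic | $1$ | $O(\sqrt\eta\,T)$ | from Zhang et al. [2018] |
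| deterministic | $K$ | $\Theta(\kappa^{1/K}\eta T/n)$ if $\kappa^{1+2/K}\le\sqrt T$ | Theorems 1 and 4 |
| randomized | $1$ | $O(\eta T)$ | Theorem 2 |
| randomized | unlimited | $\Omega(\eta T)$ | Theorem 3 |

## 3 THE PROPOSED ALGORITHM

There are two difficulties:

- how can finitely many runs represent a continuum of step sizes, whose trajectories may be far apart?
- how can one gradient serve runs that need gradients at different points?

### 3.1 COMPARING TWO STEP SIZES

Although trajectories may separate, raising the step size cannot raise the loss by much.

**Lemma 1.** *Two runs of (1) with a common starting point and step sizes $\epsilon>\eta$ satisfy*
$$L_T(\epsilon)-L_T(\eta)\le\frac{\epsilon^2D_T(\epsilon)+\eta^2D_T(\eta)}{\epsilon-\eta}.$$

We also need a version with missing gradients. A *sampled OMD* has, at iteration $t$, a rate $p_t\in(0,1]$ determined before the query. It follows (1) with
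$$g_t=\begin{cases}M_t+(\nabla f_t(u_t)-M_t)/p_t&\text{with probability }p_t,\\ M_t&\text{otherwise.}\end{cases}\tag{2}$$
Rate $1$ gives exact OMD. Call a random interval $I$ *predictable* if the event $t\in I$ is determined before the query of iteration $t$.

**Lemma 2.** *Let $z_t$ and $u_t$ be sampled OMDs with step sizes $\epsilon\ge2\eta$ and rates $p_t$ and $p'_t$, respectively. Suppose both run throughout a predictable interval $I$, entering it in arbitrary states. Then*
$$\mathbb E\sum_{t\in I}\big(f_t(z_t)-f_t(u_t)\big)\le\frac4\epsilon\Pr[I\ne\emptyset]+\epsilon\,\mathbb E\sum_{t\in I}\Big(\frac8{p_t}+\frac2{p'_t}\Big).$$

### 3.2 DETERMINISTIC ENSEMBLE

Consider step sizes in $[T^{-1/2},\kappa T^{-1/2}]$, where $2\le\kappa\le\sqrt T$, and put
$$\lambda=\kappa^{1/K},\qquad n=\max\big\{1,\min\{K,\lfloor\log_2\lambda\rfloor\}\big\}.\tag{3}$$
A geometric pool of $K$ exact runs loses a factor $O(\lambda)$ by Lemma 2. Sliding the pool does better, because no step size then stays at the bottom of a gap.

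Let $R$ be the power of two in $[2\lambda,4\lambda)$. Split the horizon into $n$ epochs of length at most $2T/n$. In epoch $s\in[n]$, run exact OMD with each step size $2^{1-s}R^k/\sqrt T$, $k\in[K]$. Play the average of these runs weighted by Hedge on their loss values, with prior proportional to $2^{-k}$ and learning rate $\sqrt{n/(2T)}$.

**Theorem 1.** *This learner makes $K$ queries per iteration and satisfies $\mathbf{Reg}_T(\eta)=O\big(\frac\lambda n(\sqrt T+\eta T)\big)$ for all $0\le\eta\le\kappa T^{-1/2}$.*

### 3.3 ONE-GRADIENT ENSEMBLE

Sampling each of $\log T$ runs at rate $1/\log T$ loses a factor $\log T$ in Lemma 2. To avoid this loss, we work in phases $J=0,1,\dots$ and use three kinds of base algorithms.

- The *anchor* receives a constant share of the gradients and covers the smaller step sizes.
- A *scout* tests a larger step size at a high rate, but only on randomly chosen blocks. It detects an advantage spread over many blocks.
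- A *sentinel* tests a larger step size at all times, but at a low rate. It detects an advantage concentrated in one block.

We call scouts and sentinels *probes*. A probe's weight is its accumulated advantage over the anchor, rescaled and reflected at zero. When some weight becomes large, the learner has gained enough to pay for doubling the anchor's step size.

Set
$$\epsilon_k=\frac{2^k}{\sqrt T},\qquad B_k=\epsilon_kT,\qquad\pi_i=\frac1{i(i+1)},\qquad N=\lceil\tfrac12\log_2T\rceil+3.$$
Let $m_k$ be the smallest of $1,2,4,\dots$ that is at least $\epsilon_k^{-2}$.

**Algorithm 1 (phase $J$).** Start $2N+1$ sampled OMDs at arbitrary points of $\mathcal X$. The anchor $z_t$ has step size $\epsilon_J$. For $i\in[N]$, sentinel $i$ and scout $i$ have step size $\epsilon_{J+i}$. Each probe $a$ has a decision $x_t^a$ and a weight $w_t^a$, initially zero. For scout $i$, cut the remaining iterations into consecutive blocks of length $m_{J+i}$. At iteration $t$:

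1. If a block of scout $i$ begins, toss an independent coin. The scout is awake for that block with probability $\pi_i$, and frozen otherwise. The anchor and sentinels are always awake.
2. Give the anchor rate $1/5$ and sentinel $i$ rate $\pi_i/5$. Give an awake scout $i$ rate $\pi_k/5$, where $k$ counts the awake scouts of index at least $i$. Denote these rates by $p_t^a$.
3. Play $x_t=z_t+\sum_{a\text{ awake probe}}w_t^a(x_t^a-z_t)$.
4. Draw at most one of the following tasks, each with the corresponding probability $p_t^a$.
   - *Update an awake base algorithm $a$:* query the gradient at its decision.
   - *Evaluate an awake probe $a$:* query the gradient $g$ at a uniform point of the segment $[x_t^a,z_t]$, and set $r_t^a=\langle g,z_t-x_t^a\rangle/p_t^a$.
5. Advance every awake base algorithm by (2), using the first case only if its update task was drawn. Set $r_t^a=0$ for every probe that was not evaluated.
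6. For each probe $a$ of index $i$, set $w_{t+1}^a=(w_t^a+s_ir_t^a)_+$, where $s_i=\pi_i^2/(800B_J)$. If $w_{t+1}^a>\pi_i/2$, the probe raises an *alarm*, and phase $J+1$ begins at iteration $t+1$.

Since $\sum_i\pi_i\le1$, the task probabilities sum to at most one and $x_t$ is a convex combination of points of $\mathcal X$.

**Theorem 2.** *Algorithm 1 queries at most one gradient per iteration. There is an absolute constant $C$ such that, for every $\eta\ge0$ and every starting point in (1),*
$$\mathbb E\,\mathbf{Reg}_T(\eta)\le C(\sqrt T+\eta T).$$

**Remark 1.** Algorithm 1 does not need its decisions to be played, so it can join the ensemble of Zhang et al. [2020] as one more base algorithm. Their master has regret $O(\sqrt{T\ln\ln T})$ against each base. With two gradients per iteration, one therefore gets their fully adaptive bound together with Theorem 2, up to this additive term.

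### 3.4 COMPARISON WITH PRECEDING WORK

Zhang et al. [2020] evaluate their gradient at the combined decision, while we evaluate ours at a random point. Theorem 4 shows that no deterministic choice of the point can replace this.

Several ingredients are borrowed. The reflected sum is the CUSUM statistic of Page [1954]. Randomly scheduled tests at several scales appear in Wei and Luo [2021]. Doubling a step size once rewards have paid for it comes from McMahan and Streeter [2012]. Estimating a difference of values by a gradient on a segment is used by Cutkosky et al. [2023], among others.

## 4 LOWER BOUNDS

We first show that the target rate cannot be improved.

**Theorem 3.** *Let $\mathcal X=[-1,1]$ and $T^{-1/2}\le\bar\eta\le1/2$. For every randomized learner that observes each $f_t$ completely after playing, there are a loss sequence and $\eta\in[\bar\eta,2\bar\eta]$ with $\mathbb E\,\mathbf{Reg}_T(\eta)\ge\eta T/50$.*

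Our main lower bound shows that the sliding pool is optimal among deterministic learners, including those whose queries bear no resemblance to OMD runs.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge2$ and $\kappa^{1+2/K}\le\sqrt T$, and let $\mathcal X$ be the unit ball in dimension at least $(K+2)(T+2)$. For every deterministic learner with $K$ queries per iteration, there are a loss sequence and $\eta\in[T^{-1/2},\kappa T^{-1/2}]$ with*
$$\mathbf{Reg}_T(\eta)\ge c_0\,\frac\lambda n\,\eta T.$$

**Corollary 1.** *For a deterministic learner to guarantee $O(\sqrt T+\eta T)$ tuning regret for all $\eta$ in all dimensions, $\Theta(\log T)$ queries per iteration are necessary and sufficient.*

For sufficiency, take $\kappa=\sqrt T$ and $K=\lceil\log_2\kappa\rceil$ in Theorem 1; the case $\eta>1$ is trivial. For necessity, put $\lambda=T^{1/(2K+4)}$. If $\lambda\ge2$, Theorem 4 with $\kappa=\lambda^K$ gives a factor of at least $c_0\lambda/\log_2\lambda$. Hence $\lambda$ must be bounded.

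The proof of Theorem 4 uses a resisting oracle [Nemirovski and Yudin, 1983]. The learner sees linear losses in fresh orthogonal directions. Hidden hinges push the OMD iterate against future loss directions, so that it gains. To stay bounded, the iterate must later discard those directions by moves nearly orthogonal to all queries. With more time scales than queries, this is possible at some scale.

## 5 CONCLUSION

Competing optimally with every step size of OMD takes $\Theta(\log T)$ gradients per iteration deterministically and one gradient with randomization. The randomized guarantee assumes a sequence fixed in advance and a freely chosen query point. The deterministic lower bound uses high dimension. We have not treated other regularizers or optimized the constants.

## A PROOFS OF LEMMAS 1 AND 2 AND THEOREM 1

**One Step.** Consider two updates with the same hint:
$$z=\Pi(\widehat z-\epsilon M),\quad z^+=\Pi(\widehat z-\epsilon g),\quad u=\Pi(\widehat u-\eta M),\quad u^+=\Pi(\widehat u-\eta g').$$
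The optimality conditions of the projections give
$$\epsilon\langle g,z^+-u\rangle\le\langle\widehat z-z^+,z^+-u\rangle,\qquad\epsilon\langle M,z-z^+\rangle\le\langle\widehat z-z,z-z^+\rangle.$$
Adding them and using $\|z-z^+\|\le\epsilon\|g-M\|$, we get
$$\epsilon\langle g,z-u\rangle\le\langle\widehat z-z^+,z-u\rangle-\|z-z^+\|^2+\epsilon^2\|g-M\|^2.$$
Add the same inequality with the two runs exchanged. With $d=z-u$, $\widehat d=\widehat z-\widehat u$ and $d^+=z^+-u^+$, we have
$$\langle\widehat d-d^+,d\rangle\le\tfrac12\|\widehat d\|^2-\tfrac12\|d^+\|^2+\tfrac12\|d-d^+\|^2.$$
The last term is at most $\|z-z^+\|^2+\|u-u^+\|^2$. Therefore
$$\langle\epsilon g-\eta g',z-u\rangle\le\tfrac12\|\widehat d\|^2-\tfrac12\|d^+\|^2+\epsilon^2\|g-M\|^2+\eta^2\|g'-M\|^2.\tag{4}$$

**The Lemmas.** For exact gradients, convexity bounds the left side of (4) below by $(\epsilon-\eta)(f_t(z)-f_t(u))$. Summing proves Lemma 1.

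For sampled gradients, the same lower bound holds in conditional expectation, and the conditional second moment of $g-M$ is at most $4/p_t$. Sum over $I$. The telescoping terms contribute at most $2\cdot\mathbf 1[I\neq\emptyset]$. Dividing by $\epsilon-\eta\ge\epsilon/2$ proves Lemma 2. □

**Theorem 1.** Put $\bar\eta=\max\{\eta,T^{-1/2}\}$. Since $s\le K$, each pool contains a step size of at least $2\bar\eta$. Let $\epsilon(s)$ be the smallest such step size and $k(s)$ its index. Then $\epsilon(s)\le2R\bar\eta$.

The numbers $\sqrt T\epsilon(s)$ are distinct powers of two, because their exponents differ modulo $\log_2R\ge n$. Hence $\sum_s\epsilon(s)\le4R\bar\eta$ and $\sum_s1/\epsilon(s)\le1/\bar\eta\le\bar\eta T$. By Lemma 2, the total loss of the selected runs exceeds $L_T(\eta)$ by at most
$$\sum_s\Big(\frac4{\epsilon(s)}+\frac{20\,\epsilon(s)T}n\Big)=O(\lambda\bar\eta T/n).$$

Over $m$ iterations with losses of range at most $2$, Hedge with learning rate $\theta$ has regret at most $\theta^{-1}\ln(1/q)+\theta m/2$ against an expert of prior mass $q$ [Cesa-Bianchi and Lugosi, 2006, Chapter 2]. From $2R^{k(s)-1}/\sqrt T\le\epsilon(s)\le2R\bar\eta$ we get $k(s)\le2+\log_2(\bar\eta\sqrt T)\le2\bar\eta\sqrt T$. By convexity, the total master regret is thus $O(\sqrt n\,\bar\eta T)$. This suffices because $n^{3/2}\le2^n\le4\lambda$. □

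## B PROOF OF THEOREM 2

Tuning regret is at most $2T$, so assume $\eta\le1$. Let $u_t$ be the benchmark run, and let $j\ge0$ be the least integer with $\epsilon_j\ge2\eta$. Since $B_j\le\sqrt T+4\eta T$, it suffices to prove a bound of $O(B_j)$.

**Setup for One Phase.** Condition on the history before phase $J$, which occupies $[t_0,\tau]$. For the analysis, let its base algorithms and weights continue until $T$, ignoring alarms.

Draw each task with an independent uniform variable on $[0,1]$, assigning fixed subintervals of $[0,3/5]$ to the tasks of the anchor and sentinels. Then the anchor, the sentinels and the sentinel weights are independent of all scout coins.

By the fundamental theorem of calculus, an awake probe has conditional moments
$$\mathbb E_t\,r_t^a=f_t(z_t)-f_t(x_t^a),\qquad\mathbb E_t\,(r_t^a)^2\le4/p_t^a.$$
Also $|r_t^a|\le10N(N+1)=O(\sqrt T)$.

An awake scout $i$ has $1/p_t^a=5(1+Z)(2+Z)$, where $Z$ counts the awake scouts of larger index. The blocks are nested, so those scouts toss their current coins no earlier than the start of the current block of scout $i$. Given the history before that block and the coin of scout $i$, we therefore have $\mathbb EZ\le1/2$ and $\mathbb EZ^2\le3/4$. Under this conditioning,
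$$\mathbb E[1/p_t^a]\le25.\tag{5}$$
In particular, both probes of index $i$ satisfy $\mathbb E(r_t^a)^2\le25/\pi_i$.

**Master Regret.** Squaring the weight update and summing gives
$$\sum_{t=t_0}^\tau w_t^ar_t^a\ge\frac{(w_{\tau+1}^a)^2}{2s_i}-\frac{s_i}2\sum_{t=t_0}^\tau(r_t^a)^2.$$
For a probe that raises an alarm, the first term on the right exceeds $100B_J$. The subtracted terms have total expectation at most $25T/(800B_J)\le B_J$. Jensen's inequality now yields
$$\mathbb E\sum_{t=t_0}^\tau\big(f_t(x_t)-f_t(z_t)\big)\le B_J-100B_J\Pr[\text{alarm}].\tag{6}$$

We also have $w_{t+1}^a\ge w_t^a+s_ir_t^a$ and $w_t^a\ge0$. Thus every interval $I$ ending no later than the first alarm of probe $a$ satisfies
$$\sum_{t\in I}r_t^a\le H_i:=\frac{\pi_i}{2s_i}+10N(N+1)=O(B_J/\pi_i).\tag{7}$$

**Late Phases ($J\ge j$).** By Lemma 2, the anchor loses at most $4/\epsilon_J+42\epsilon_JT\le46B_J$ to $u_t$ in expectation. Let $P_J$ be the unconditional probability that phase $J$ begins. By (6), the late phases contribute at most
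$$\sum_{J\ge j}\big(47B_JP_J-50B_{J+1}P_{J+1}\big)\le47B_j.$$

**Early Phases ($J<j$).** Let $\widetilde u_t$ be an exact OMD with step size $\epsilon_j$. The early phases form a prefix of the horizon. On every prefix, $\widetilde u_t$ loses at most $14B_j$ to $u_t$ by Lemma 2. It remains to compare the learner with $\widetilde u_t$.

Fix an early phase and put
$$i=j+1-J,\qquad\epsilon=\epsilon_{j+1},\qquad m=m_{j+1},\qquad\Delta_t=f_t(z_t)-f_t(\widetilde u_t).$$
Since $\epsilon<8$, we have $i\le N$ and $1/\epsilon\le\epsilon m\le8\sqrt T$. Below, "scout", "sentinel" and "block" refer to index $i$.

Let $\chi_t$ indicate that the scout is awake. Let $\sigma\ge\tau$ be the time of the sentinel's first alarm, or $T$ if there is none. Let $\tau'$ be the smaller of $\sigma$ and the end of the block containing $\tau$. Then
$$\sum_{t=t_0}^{\tau'}\Delta_t=\sum_{\text{blocks }Q}\mathbf 1[\min Q\le\tau]\sum_{t\in Q,\ t\le\sigma}\Delta_t.$$
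The indicator depends only on the history before $Q$. The inner sum does not depend on any scout coin. So the term of $Q$ is independent of the coin of $Q$, and
$$\pi_i\,\mathbb E\sum_{t=t_0}^{\tau'}\Delta_t=\mathbb E\sum_{t=t_0}^{\tau}\chi_t\Delta_t+\mathbb E\sum_{t=\tau+1}^{\tau'}\chi_t\Delta_t.\tag{8}$$

For the first term on the right, add and subtract the scout's loss. The anchor loses at most $H_i$ to the scout in expectation, by (7). Given that a block is reached and awake, Lemma 2 and (5) show that the scout loses at most $4/\epsilon+202\epsilon m\le206\epsilon m$ to $\widetilde u_t$ on the part of that block up to $\tau$. With $\Lambda_J=\tau-t_0+1$, the first term is therefore at most
$$H_i+206\,\pi_i\,\epsilon\,(\mathbb E\Lambda_J+m).$$

The second term is a sum over a predictable interval of length at most $m$ that ends by time $\sigma$. Add and subtract the sentinel's loss. By (7) and Lemma 2, this term is at most
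$$H_i+4/\epsilon+\epsilon m(40/\pi_i+2)=O(B_J/\pi_i).$$

Finally, $\epsilon_j\ge2\epsilon_J$, so Lemma 2 also applies with $\widetilde u_t$ as the faster run and the anchor as the slower one. It gives
$$-\mathbb E\sum_{t=\tau+1}^{\tau'}\Delta_t\le4/\epsilon_j+18\epsilon_jm=O(\sqrt T).$$

Combining these three bounds with (6) and (8), we obtain
$$\mathbb E\sum_{t=t_0}^\tau\big(f_t(x_t)-f_t(\widetilde u_t)\big)\le206\,\epsilon_{j+1}\mathbb E\Lambda_J+O\big(B_J/\pi_{j+1-J}^2\big).$$
The phase lengths sum to at most $T$, and
$$\sum_{J<j}B_J/\pi_{j+1-J}^2\le B_{j+1}\sum_{i\ge2}2^{-i}i^2(i+1)^2=O(B_j).$$
Hence the early phases also contribute $O(B_j)$. □

## C PROOF OF THEOREM 3

Let $\beta=1/100$. Take $2^T$ distinct step sizes in $[\bar\eta,(1+\beta)\bar\eta]$ and call their runs *live*. The loss $f_1(x)=-\beta x$ moves run $\eta$ to $\beta\eta$.

Repeat the following cycle $\lfloor(T-1)/3\rfloor$ times, then pad with zero losses. Round each corner from above, in a neighborhood containing no live run, so that the losses are convex and differentiable.

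1. Use $\frac12|x-a|$, where $a$ separates the live runs into equal halves. They move by $\pm\eta/2$.
2. Use $\frac12\sigma x$ for a fresh uniform sign $\sigma$. Keep live only the half that moved by $-\sigma\eta/2$. These runs arrive at $\beta\eta-\sigma\eta$.
3. Use $(-\sigma x-(1-2\beta)\bar\eta)_+$. The live runs return to $\beta\eta$.

A surviving run pays at most $\beta\bar\eta$, $\beta\bar\eta-\bar\eta/4$ and $5\beta\bar\eta$ in the three steps, which totals at most $-\bar\eta/6$. The learner's expected loss in each cycle is nonnegative.

The hypotheses imply $T\ge4$, so there are at least $T/6$ cycles. The expected regret against a final survivor is then at least $\bar\eta T/36-\beta\ge(1+\beta)\bar\eta T/50$. Some fixed choice of signs attains this bound. □

## D PROOF OF THEOREM 4

If $\lambda$ is below any fixed constant, Theorem 3 applied to one coordinate suffices. We therefore assume that $\lambda$ exceeds a sufficiently large absolute constant.

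**Scales.** Put $S=K+\lceil K/n\rceil$ and $\rho=\lambda/4$. We have $(\lambda/2)^{S-1}\le\kappa$. This is immediate if $n=K$, and otherwise follows from $S-1\le K(n+1)/n$ and $\lambda<2^{n+1}$. Hence $\rho^{S-1}\le\kappa/2$.

For $k\in[S]$, define
$$\gamma_k=\frac{\rho^{k-1}}{4\sqrt T},\qquad\mu_k=\frac4{\rho\gamma_k},\qquad l_k=\lceil\mu_k^2\rceil.$$
Each interval $[4\gamma_k,8\gamma_k]$ lies in the permitted range of step sizes, and $8\gamma_S\le\kappa/\sqrt T\le\lambda^{-2}$. Consequently $\rho^2\gamma_S\le1$, $\mu_k\ge1$ and $l_k\le2\mu_k^2\le T/4$.

**What the Learner Sees.** Let $E$ be the span of the coordinates $x^{(0)},\dots,x^{(K+1)}$. Set
$$f_1(x)=-x^{(0)},\qquad f_2(x)=\frac12\ln\sum_{i=1}^{K+1}\exp\Big(x^{(i)}+\frac{i\,x^{(0)}}{K+1}\Big).$$
Both are convex and $1$-Lipschitz.

Simulate the learner. For $t\ge3$, once it plays $x_t$, choose a unit vector $\xi_t$ orthogonal to $E$, to $x_t$, and to all earlier queries and vectors $\xi_s$. Answer its queries according to $\frac14\langle\xi_t,\cdot\rangle$, and let $Y_t$ be the set of these queries. At the end, choose orthonormal vectors $\xi_{T+1},v,v'$ orthogonal to everything so far. The dimension suffices for these choices.

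**Finding an Unobserved Scale.** For $t>3T/4$, let
$$e_t^k=\frac1{l_k}\sum_{s=t-l_k+1}^t\xi_s,\qquad\text{so that }\|e_t^k\|\le1/\mu_k.$$
Consider the vectors $\beta\in\mathbb R^S$ for which $\sum_k(\beta_k-\beta_{k+1})e_t^k$ is orthogonal to $Y_t$, where $\beta_{S+1}=0$. They form a subspace of dimension at least $S-K$. A vertex of its intersection with $[-1,1]^S$ has at least $S-K$ coordinates equal to $\pm1$.

Since $(S-K)/S\ge1/(n+1)$, some index $j$ is such a coordinate for every $t$ in a set $\mathcal T\subseteq(3T/4,T]$ with
$$|\mathcal T|\ge\frac T{4(n+1)}.$$
For $t\in\mathcal T$, choose the sign of $\beta$ so that $\beta_j=1$. Put $\alpha_{t,k}=\beta_k-\beta_{k+1}$ and $q_t=\sum_{k\ge j}\alpha_{t,k}e_t^k$. Then $|\alpha_{t,k}|\le2$ and $\sum_{k\ge j}\alpha_{t,k}=1$. The orthogonality gives
$$|\langle q_t,y\rangle|\le2\sum_{k<j}1/\mu_k\le\gamma_j\qquad(y\in Y_t).\tag{9}$$
Set $q_t=0$ outside $\mathcal T$, and let $\mathbf 1_t$ indicate $t\in\mathcal T$.

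**Choosing the Step Size.** After two iterations, OMD is at a point $u_3\in E$ of norm at most $2\eta$. Its coordinates $1,\dots,K+1$ are a nonzero multiple of $(\zeta,\zeta^2,\dots,\zeta^{K+1})$, where $\zeta=e^{\eta/(K+1)}$. By the Vandermonde determinant, at most $K$ step sizes put $u_3$ in the span of $Y_3$.

Choose any other $\eta\in[4\gamma_j,8\gamma_j]$ and put $\gamma=\eta/4$. Let $p\ne0$ be the component of $u_3$ orthogonal to $Y_3$.

**The Trajectory.** Let $\delta=1/100$ and $c=\delta/\mu_j$. For $4\le t\le T+1$, define
$$W_t=c\sum_{s\in\mathcal T}\sum_{k\ge j}\alpha_{s,k}\,e_s^k\,\mathbf 1[s-l_k<t\le s],\qquad A_t=\sum_{s=4}^t\langle\xi_s,W_s\rangle-c\sum_{s<t}\mathbf 1_s.$$
The term $(s,k)$ is present for $l_k$ iterations and contributes $c\alpha_{s,k}$ in total to $\sum_t\langle\xi_t,W_t\rangle$. Thus
$$\sum_{t=4}^T\langle\xi_t,W_t\rangle=c|\mathcal T|.\tag{10}$$
For the same reason, only the terms present at time $t$ contribute to $A_t$. There are at most $l_k$ of these for each $k$, so
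$$\|W_t\|\le2c\sum_{k\ge j}\sqrt{l_k}\le3\delta,\qquad2\gamma|A_t|\le4\gamma c\sum_{k\ge j}l_k\le80\delta/\rho.$$

Moreover, $W_{t+1}-W_t=c(\ell_t-q_t)$, where the entering terms $\ell_t$ lie in the span of $\{\xi_s:s>t\}$. Both $\ell_t$ and $q_t$ have norm at most $2\sum_k1/\mu_k\le\rho\gamma_S$. Hence
$$\|W_{t+1}-W_t\|\le\delta\gamma.\tag{11}$$

Let $b_t=\min\{\gamma^2(t-4),1/64\}$, and define $h_t\ge0$ by
$$h_t^2=b_t-\|W_t\|^2+2\gamma A_t.$$
We check that $h_t$ is well defined and that $|h_{t+1}-h_t|\le\gamma$.

- For $t\le T/2$, both $W$ and $A$ vanish at times $t$ and $t+1$. The claim follows from $\sqrt{b_{t+1}}-\sqrt{b_t}\le\gamma$.
- For $t>T/2$, we have $b_t=1/64$, so $1/10\le h_t\le1/7$. Also $|h_{t+1}^2-h_t^2|\le6\delta^2\gamma+2\gamma(3\delta+c)\le9\delta\gamma$, which gives the claim.

With $o=u_3-\gamma\xi_3-\gamma p$ and $w_t=h_tv-W_t$, set
$$u_t=o+\gamma\xi_t+(-1)^t\gamma v'+w_t\qquad(t\ge4).$$
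These points lie inside the unit ball. The vector $o$ is orthogonal to $v$, to $v'$ and to every $\xi_s$ with $s\ge4$.

**Hiding the Trajectory.** For $t\ge3$, put $a_t=(u_t-u_{t+1})/\gamma-\xi_t$. Explicitly,
$$a_3=p-\xi_4-v',\qquad a_t=-\xi_{t+1}+2(-1)^tv'+(w_t-w_{t+1})/\gamma\quad(t\ge4).$$
Thus $\|a_t\|\le3$. We claim that, with $\nu=\min\{\gamma,\|p\|^2\}>0$,
$$\langle a_t,y-u_t\rangle\le-\nu\qquad(y\in Y_t).\tag{12}$$

For $t=3$, the left side equals $-\|p\|^2$. For $t\ge4$, the query $y$ is orthogonal to $v$, $v'$ and all future $\xi_s$, so (9) gives
$$\langle a_t,y\rangle=-(c/\gamma)\langle q_t,y\rangle\le c\mathbf 1_t.$$
Since $\|w_t\|^2=b_t+2\gamma A_t$, we also have
$$\frac{\langle w_t-w_{t+1},w_t\rangle}\gamma\ge\frac{\|w_t\|^2-\|w_{t+1}\|^2}{2\gamma}\ge-\frac\gamma2-\langle\xi_{t+1},W_{t+1}\rangle+c\mathbf 1_t.$$
Therefore
$$\begin{aligned}\langle a_t,u_t\rangle&=2\gamma+\langle\xi_{t+1},W_t\rangle+\langle\xi_t,W_{t+1}-W_t\rangle+\langle w_t-w_{t+1},w_t\rangle/\gamma\\&\ge\tfrac32\gamma+c\mathbf 1_t+\langle\xi_t-\xi_{t+1},W_{t+1}-W_t\rangle\\&\ge\gamma+c\mathbf 1_t,\end{aligned}$$
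where the last step uses (11). This proves (12).

**The Losses.** Let $\phi(s)=\int_{-\infty}^s\min\{1,(1+x/\nu)_+\}\,dx$. For $t\ge3$, define
$$f_t(x)=\tfrac14\langle\xi_t,x\rangle+\tfrac14\phi(\langle a_t,x-u_t\rangle).$$
These losses are convex, differentiable and $1$-Lipschitz.

By (12), their values and gradients agree with all simulated answers. The learner is deterministic, so it makes the simulated decisions. In particular, $f_t(x_t)\ge0$ for $t\ge3$.

On the other hand, $\phi'(0)=1$ gives $\eta\nabla f_t(u_t)=\gamma(\xi_t+a_t)=u_t-u_{t+1}$. So $(u_t)$ is exactly the OMD trajectory with step size $\eta$. Since $\phi(0)=\nu/2$, its loss for $t\ge4$ is at most $\gamma/2-\frac14\langle\xi_t,W_t\rangle$.

The first three iterations change the regret by at most $6$. Using (10) and $c\ge\delta\lambda\eta/128$, we conclude that
$$\mathbf{Reg}_T(\eta)\ge\frac{c|\mathcal T|}4-\frac{\gamma T}2-6\ge\Big(\frac{\delta\lambda}{2048(n+1)}-\frac18\Big)\eta T-6.$$
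We have $\eta T\ge1$, and $\lambda/n\ge\lambda/\log_2\lambda$ is large. The right side is therefore at least $c_0\lambda\eta T/n$. □

## References

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5):1227–1244, 2015.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

W. Han, A. Rakhlin, and K. Sridharan. Competing with strategies. In *COLT*, 2013.

A. Jadbabaie, A. Rakhlin, S. Shahrampour, and K. Sridharan. Online optimization: Competing with dynamic comparators. In *AISTATS*, 2015.

W. M. Koolen, T. van Erven, and P. Grünwald. Learning the learning rate for prediction with expert advice. In *NIPS*, 2014.

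H. B. McMahan and M. Streeter. No-regret algorithms for unconstrained online convex optimization. In *NIPS*, 2012.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. In *NIPS*, 2016.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*, 2021.

L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. A simple online algorithm for competing with dynamic comparators. In *UAI*, 2020.

P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou. Efficient methods for non-stationary online learning. *Journal of Machine Learning Research*, 26, 2025.

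M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
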